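\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\Trelax}{T_{\mathrm{relax}}}

\title{Optimal Relaxation via Bessel's Inequality\\ for Random Independent Sets on Arbitrary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Glauber dynamics for the hard-core model with fugacity $\lambda$ on an $n$-vertex tree of arbitrary degree. A theorem of Efthymiou, Hayes, \v{S}tefankovi\v{c}, and Vigoda (2023) states that its relaxation time is $O(n)$ when $\lambda<1.1$. Chen, Yang, Yin, and Zhang (2024) extended the range to $\lambda<e^2$.

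We give a short, self-contained proof of this theorem for all $\lambda<e$, with no numerical verification. It consists of one application of Bessel's inequality, which is the only step that uses the tree, and one differentiation in the fugacity. A change of weights in the first step extends the proof to all $\lambda\le 15.66$. This range is nearly the best possible, since the statement fails for every $\lambda\ge 15.68$.
\end{abstract}

\section{Introduction}

The subject of this paper is the rate of convergence of the Glauber dynamics for the hard-core model on trees. Let $G=(V,E)$ be a graph on $n$ vertices and let $\Omega$ be the family of its independent sets. The hard-core model with fugacity $\lambda>0$ is the distribution $\mu(\sigma)=\lambda^{|\sigma|}/Z$ on $\Omega$, where $Z=\sum_{\sigma\in\Omega}\lambda^{|\sigma|}$. The vertices of $\sigma$ are called occupied. At $\lambda=1$ the distribution is uniform.

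A step of the Glauber dynamics picks a uniformly random vertex and resamples it given all the others. Thus the vertex becomes occupied with probability $\lambda/(1+\lambda)$ if it has no occupied neighbor, and stays unoccupied if it has one. The \emph{relaxation time} $\Trelax$ is the reciprocal of the absolute spectral gap of this chain. As each step updates a single vertex, $O(n)$ is the optimal order.

Efthymiou, Hayes, \v{S}tefankovi\v{c}, and Vigoda~\cite[Theorem~1.1]{EHSV} obtained this order on every tree for $\lambda<1.1$. They extended the range to $\lambda\le1.3$ and conjectured that it contains all $\lambda<e-1$. Our main contribution is a simple proof of the following statement, which covers all three ranges.

\begin{theorem}\label{thm:main}
There is an increasing function $C:(0,e)\to(0,\infty)$ such that, for every $n$-vertex tree and every $0<\lambda<e$, the Glauber dynamics for the hard-core model satisfies $\Trelax\le C(\lambda)\,n$.
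\end{theorem}

Some restriction on $\lambda$ is necessary. Martinelli, Sinclair, and Weitz~\cite{MSW} proved optimal mixing on complete regular trees at every fugacity, but Restrepo, \v{S}tefankovi\v{c}, Vera, Vigoda, and Yang~\cite{RSVVY} constructed trees with a polynomial slowdown at large $\lambda$. Their construction is tied to the reconstruction problem. The Kesten--Stigum bound for the binary tree gives an obstruction at $\lambda\approx28$; see~\cite{EHSV} and~\cite[Theorem~8]{CYYZ}.

We know of two earlier approaches to Theorem~\ref{thm:main}. The argument of~\cite{EHSV} removes one leaf at a time while maintaining a weighted variance inequality. Its inductive step is an inequality in two variables, checked with interval arithmetic and Sturm sequences. Chen, Yang, Yin, and Zhang~\cite{CYYZ} settled the conjecture and reached $\lambda<e^2$. They establish spectral independence, a notion due to Anari, Liu, and Oveis Gharan~\cite{ALO}, by inverting the influence matrix of the tree, and then appeal to earlier machinery for the spectral gap. The short Bochner argument of G\"obel et al.~\cite{GJMPPS} does not cover arbitrary trees, because on a star with $\Delta$ leaves it requires $\lambda=O(1/\sqrt\Delta)$.

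Our proof also passes through spectral independence. We subtract from each occupation variable its conditional mean given the parent. The resulting variables are orthogonal, so Bessel's inequality and the triangle inequality give spectral independence in a few lines. The constant obtained at fugacity $x$ is $1+O(\sqrt x)$. Because it tends to $1$ at this rate, it can be integrated all the way down to $x=0$, and no mixing result at small fugacity is needed as a starting point.

The integration step (Lemma~\ref{lem:integrate}) is known. It belongs to the theory of the field dynamics of Chen, Feng, Yin, and Zhang~\cite{CFYZ}, as developed in~\cite{CE,CCYZ}, and it follows from Theorem~1.16 and Lemma~1.18 of Chen, Chen, Chen, Yin, and Zhang~\cite{CCCYZ}. We prove it by a direct calculation, so the reader needs none of that theory. Exposing a tree from the root downwards is also a standard device; see~\cite{MSW}, and see Levit~\cite{Levit} for its use in computing variances of occupation counts. Our orthogonal variables can be viewed as a triangular factorization of the inverse matrix studied in~\cite{CYYZ}.

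With a better choice of weights, the same argument comes within $0.02$ of the true threshold.

\begin{theorem}\label{thm:range}
For every $0<\lambda\le15.66$, the ratio $\Trelax/n$ is bounded over all trees. For every $\lambda\ge15.68$, it is unbounded.
\end{theorem}

To our knowledge both parts are new. The weight function behind the first part appears in work of Fang, Lu, Nevo, Yao, and Zheng~\cite[Lemma~4.2]{FLNYZ}, who use it for $\lambda\le12$ to study the size of a random independent set in a forest.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:variance} and~\ref{sec:SI} contain the complete proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:range} is proved afterwards, in Section~\ref{sec:range}.

\begin{remark}
In the September 2024 arXiv version of~\cite{EHSV}, the factor $\lambda'_v$ in the numerator of equation~(24) appears to be missing from inequality~(26), which is the inequality verified there. Our proof does not rely on that step, or on any other statement of~\cite{EHSV} or~\cite{CYYZ}.
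\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

For $\sigma\in\Omega$, let $\sigma_v$ be the indicator of $v\in\sigma$. We write $\mu(f)$, $\Var(f)$ and $\Cov(f,g)$ for mean, variance and covariance under $\mu$, and indicate any other distribution explicitly. In particular, $\mu(\sigma_v)$ is the probability that $v$ is occupied. Conditioning on the other vertices shows that $\mu(\sigma_v)\le\lambda/(1+\lambda)$.

For $S\in\Omega$, write $S+v$ for $S\cup\{v\}$, and let $U(S)=\{v\notin S: S+v\in\Omega\}$ be the set of vertices that can be added to $S$. Logarithms are natural, and $0^0=1$.

\subsection{Relaxation Time and Local Variances}

For $f:\Omega\to\R$, let $\Var_v(f)$ be the conditional variance of $f$ given the states of all vertices other than $v$. If $v\in U(S)$, then the pair $\{S,S+v\}$ has mass $(1+\lambda)\mu(S)$, divided in the ratio $1:\lambda$. Hence
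\begin{equation}\label{eq:local}
\sum_{v\in V}\mu(\Var_v(f))=\frac{\lambda}{1+\lambda}\sum_{S\in\Omega}\mu(S)\sum_{v\in U(S)}\bigl(f(S+v)-f(S)\bigr)^2 .
\end{equation}
The transition matrix of the dynamics is an average of $n$ conditional expectations. It therefore has no negative eigenvalues, and its Dirichlet form is $\frac1n\sum_v\mu(\Var_v(f))$. The variational formula for the spectral gap gives
\begin{equation}\label{eq:relax}
\Trelax=n\cdot\max_{f\text{ nonconstant}}\frac{\Var(f)}{\sum_{v}\mu(\Var_v(f))}.
\end{equation}

\subsection{Spectral Independence}

We use spectral independence in the following form.

\begin{definition}
A hard-core distribution $\mu$ satisfies $\SI(\eta)$ if, for all $f:\Omega\to\R$,
\[
\sum_{v\in V}\frac{\Cov(f,\sigma_v)^2}{\mu(\sigma_v)}\le\eta\,\Var(f).
\]
\end{definition}

This is the dual form of the condition that the covariance matrix of $(\sigma_v)_{v\in V}$ is at most $\eta\,\mathrm{diag}(\mu(\sigma_v))$. We will not need the equivalence.

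\section{Factorization of Variance}\label{sec:variance}

Theorem~\ref{thm:main} follows from two lemmas. The first concerns forests and is proved in Section~\ref{sec:SI}.

\begin{lemma}\label{lem:SI}
The hard-core model on any forest with fugacity $0<\lambda<e$ satisfies $\SI(\eta(\lambda))$, where
\[
\eta(\lambda)=\frac{1+\lambda}{\bigl(1-\sqrt{\lambda/e}\,\bigr)^2}.
\]
\end{lemma}

The second holds for every graph.

\begin{lemma}\label{lem:integrate}
Let $\eta:(0,\lambda]\to[1,\infty)$ be continuous, with $K=\int_0^\lambda\frac{\eta(x)-1}{x}\,dx<\infty$. Suppose that, for each $x\in(0,\lambda]$, the hard-core model with fugacity $x$ on each induced subgraph of $G$ satisfies $\SI(\eta(x))$. Then, for the model on $G$ with fugacity $\lambda$ and all $f:\Omega\to\R$,
\[
\Var(f)\le(1+\lambda)\,e^{K}\sum_{v\in V}\mu(\Var_v(f)).
\]
\end{lemma}

We first deduce the theorem and then return to the lemmas.

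\begin{proof}[Proof of Theorem~\ref{thm:main}]
Induced subgraphs of a tree are forests, so we may take $\eta$ from Lemma~\ref{lem:SI}. It is continuous on $[0,e)$ and at least $1$, and $\eta(x)-1=O(\sqrt x)$ as $x\to0$. Thus $K$ is finite, depends only on $\lambda$, and increases with $\lambda$. By Lemma~\ref{lem:integrate} and~\eqref{eq:relax}, the theorem holds with $C(\lambda)=(1+\lambda)e^K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:integrate}]
Let $x\in[0,\lambda]$. Sample $\sigma\sim\mu$, and reveal each of its elements independently with probability $1-x/\lambda$. For $S\subseteq\sigma$, the probability of sampling $\sigma$ and revealing exactly $S$ is $(\lambda-x)^{|S|}x^{|\sigma\setminus S|}/Z$. Hence the probability $\pi_S$ of revealing $S$, and the conditional law $\nu_S$ of $\sigma\supseteq S$, are given by
\[
\pi_S=\frac{(\lambda-x)^{|S|}Z_S}{Z},\qquad
\nu_S(\sigma)=\frac{x^{|\sigma\setminus S|}}{Z_S},\qquad\text{where}\quad
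Z_S=\sum_{\sigma\in\Omega:\,\sigma\supseteq S}x^{|\sigma\setminus S|}.
\]
Under $\nu_S$, the set $\sigma\setminus S$ follows the hard-core model with fugacity $x$ on the subgraph induced by $U(S)$. Put $F_S=\nu_S(f)$, and consider the expected variance that remains:
\[
\varphi(x)=\sum_{S\in\Omega}\pi_S\Var_{\nu_S}(f)=\mu(f^2)-\frac1Z\sum_{S\in\Omega}(\lambda-x)^{|S|}Z_SF_S^2 .
\]
Since $Z_S\ge1$, the function $\varphi$ is smooth on $[0,\lambda]$. Also $\varphi(0)=0$ and $\varphi(\lambda)=\Var(f)$.

We now differentiate in $x$. Term by term, we have $Z_S'=\sum_{v\in U(S)}Z_{S+v}$ and $(Z_SF_S)'=\sum_{v\in U(S)}Z_{S+v}F_{S+v}$. Therefore
\[
(Z_SF_S^2)'=2F_S(Z_SF_S)'-F_S^2Z_S'=\sum_{v\in U(S)}Z_{S+v}\bigl(2F_SF_{S+v}-F_S^2\bigr).
\]
For the derivative of the factor $(\lambda-x)^{|S|}$, note that an independent set of size $k$ can be written as $S+v$ in exactly $k$ ways, so
\[
\sum_{S\neq\emptyset}|S|(\lambda-x)^{|S|-1}Z_SF_S^2=\sum_{S}(\lambda-x)^{|S|}\sum_{v\in U(S)}Z_{S+v}F_{S+v}^2 .
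\]
The two contributions combine into a square:
\begin{equation}\label{eq:derivative}
\varphi'(x)=\sum_{S\in\Omega}\pi_S\sum_{v\in U(S)}\frac{Z_{S+v}}{Z_S}\,(F_{S+v}-F_S)^2 .
\end{equation}

At $x=0$ we have $Z_S=1$, $F_S=f(S)$ and $\pi_S=\mu(S)$. Comparing~\eqref{eq:derivative} with~\eqref{eq:local} gives
\begin{equation}\label{eq:zero}
\lambda\varphi'(0)=(1+\lambda)\sum_{v\in V}\mu(\Var_v(f)).
\end{equation}
For $x>0$ and $v\in U(S)$ we have $\nu_S(\sigma_v)=xZ_{S+v}/Z_S$. Conditioning $\nu_S$ on $v\in\sigma$ yields $\nu_{S+v}$, so $\Cov_{\nu_S}(f,\sigma_v)=\nu_S(\sigma_v)(F_{S+v}-F_S)$. By~\eqref{eq:derivative} and the hypothesis,
\[
x\varphi'(x)=\sum_{S\in\Omega}\pi_S\sum_{v\in U(S)}\frac{\Cov_{\nu_S}(f,\sigma_v)^2}{\nu_S(\sigma_v)}\le\eta(x)\varphi(x).
\]
In terms of $\psi(x)=\varphi(x)/x$, this says $\psi'(x)\le\frac{\eta(x)-1}{x}\psi(x)$. Since $\psi(x)\to\varphi'(0)$ as $x\to0$, integration gives $\psi(\lambda)\le e^K\varphi'(0)$. Multiplying by $\lambda$ and using~\eqref{eq:zero} finishes the proof.
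\end{proof}

\section{Spectral Independence for Forests}\label{sec:SI}

Root each component of the forest. Let $v^*$ denote the parent of $v$, with the convention $\sigma_{v^*}=0$ when $v$ is a root. Let $T_v$ be the subtree formed by $v$ and its descendants, and let $p_v\in(0,1)$ be the probability that $v$ is occupied in the hard-core model on $T_v$ alone. The only edge leaving $T_v$ joins $v$ to its parent, so
\begin{equation}\label{eq:markov}
\E\bigl[\sigma_v\bigm|\sigma\setminus T_v\bigr]=p_v(1-\sigma_{v^*}).
\end{equation}
Splitting the independent sets of $T_u$ according to whether they contain $u$ gives the usual recursion
\begin{equation}\label{eq:recursion}
\frac{p_u}{1-p_u}=\lambda\prod_{v:\,v^*=u}(1-p_v).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:SI}]
Define
\[
Y_v=\sigma_v-p_v(1-\sigma_{v^*}).
\]
By~\eqref{eq:markov}, $Y_v$ has mean zero given $\sigma\setminus T_v$, and $0<\mu(Y_v^2)\le p_v(1-p_v)\le p_v$. These variables are orthogonal. Indeed, any two distinct vertices can be named $u,v$ so that $u\notin T_v$. Then the parent of $u$ is not in $T_v$ either, so $Y_u$ is determined by $\sigma\setminus T_v$ and $\mu(Y_uY_v)=0$.

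Fix $f$, and define three vectors in $\R^V$ by
\[
b_v=\Cov(f,Y_v),\qquad c_v=\Cov(f,\sigma_v),\qquad d_v=p_v\Cov(f,\sigma_{v^*}).
\]
Then $c=b-d$. We use the norm $\|a\|^2=\sum_va_v^2/p_v$. Bessel's inequality, applied to $f-\mu(f)$, gives
\begin{equation}\label{eq:bessel}
\|b\|^2\le\sum_v\frac{\Cov(f,Y_v)^2}{\mu(Y_v^2)}\le\Var(f).
\end{equation}
Next, by~\eqref{eq:recursion} and the inequality $\log t\le t/e$,
\[
\sum_{v:\,v^*=u}p_v\le\sum_{v:\,v^*=u}\log\frac1{1-p_v}=\log\frac{\lambda(1-p_u)}{p_u}\le\frac{\lambda}{e\,p_u}.
\]
Grouping the vertices by their parents, we obtain
\begin{equation}\label{eq:contract}
\|d\|^2=\sum_uc_u^2\sum_{v:\,v^*=u}p_v\le\frac\lambda e\,\|c\|^2 .
\end{equation}
The triangle inequality now yields $\|c\|\le\sqrt{\Var(f)}+\sqrt{\lambda/e}\,\|c\|$. Finally, \eqref{eq:markov} shows that $\mu(\sigma_v)=p_v(1-\mu(\sigma_{v^*}))\ge p_v/(1+\lambda)$. Hence
\[
\sum_v\frac{c_v^2}{\mu(\sigma_v)}\le(1+\lambda)\|c\|^2\le\frac{1+\lambda}{\bigl(1-\sqrt{\lambda/e}\,\bigr)^2}\,\Var(f).\qedhere
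\]
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Proof of Theorem~\ref{thm:range}}\label{sec:range}

Define
\[
\lambda_-=\inf_{0<p<1}\frac{p}{(1-p)^{1+1/p^2}},\qquad\qquad
\lambda_+=\frac{5^{-1/2}}{(1-5^{-1/2})^{6}} .
\]
At $p=k^{-1/2}$, the function being minimized equals the Kesten--Stigum fugacity of the $k$-ary tree, and $\lambda_+$ is the case $k=5$. So the two constants differ only because the best $k$ is not an integer.

\begin{lemma}\label{lem:upper}
If $0<\lambda<\lambda_-$, then $\Trelax/n$ is bounded over all trees.
\end{lemma}

\begin{lemma}\label{lem:lower}
If $\lambda>\lambda_+$, then $\Trelax/n$ is unbounded over all trees.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Since $\lambda_+=15.673\ldots$, it remains to check that $\lambda_->15.66$. We have $\log\lambda_-=\inf g$, where $g(p)=\log p-(1+p^{-2})\log(1-p)$. This function is convex on $(0,1)$, being the sum of $\log p+1/p$ and a power series with positive coefficients. Direct evaluation gives
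\[
g(5/11)>2.75137,\qquad -0.0017<g'(5/11)<0,\qquad g'(1/2)=12-16\log2>0.
\]
So the minimum is attained in $[5/11,1/2]$. The tangent at $5/11$ then shows that
\[
\inf g>2.75137-0.0017/22>2.7512>\log15.66.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let
\[
w(p)=\frac{p^2}{\log\frac1{1-p}},\qquad\qquad
\rho(\lambda)=\sup_{0<p<1}\,w(p)\log\frac{\lambda(1-p)}{p}.
\]
From $p\le\log\frac1{1-p}\le\frac p{1-p}$ we get $p(1-p)\le w(p)\le p$. The function $\rho$ is positive and nondecreasing, and $w(p)\le p$ implies $\rho(\lambda)\le\lambda/e$.

For $\lambda<\lambda_-$, the expression under the supremum is less than $1$ at every $p$, by the definition of $\lambda_-$. It is continuous, tends to $0$ as $p\to0$, and is negative for $p>\lambda/(1+\lambda)$. So the supremum is attained, and $\rho(\lambda)<1$.

Now repeat the proof of Lemma~\ref{lem:SI} with the norm $\|a\|^2=\sum_va_v^2/w(p_v)$. Inequality~\eqref{eq:bessel} still holds, because $\mu(Y_v^2)\le p_v(1-p_v)\le w(p_v)$. In place of~\eqref{eq:contract} we have
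\[
\|d\|^2=\sum_uc_u^2\sum_{v:\,v^*=u}\log\frac1{1-p_v}=\sum_uc_u^2\log\frac{\lambda(1-p_u)}{p_u}\le\rho(\lambda)\|c\|^2 .
\]
Also $\mu(\sigma_v)\ge w(p_v)/(1+\lambda)$. Thus every forest satisfies $\SI$ with constant $(1+\lambda)(1-\sqrt{\rho(\lambda)})^{-2}$.

Applying this at each fugacity $x\le\lambda$, we may use Lemma~\ref{lem:integrate} with
\[
\eta(x)=(1+x)\Bigl(1-\sqrt{\min\{x/e,\rho(\lambda)\}}\Bigr)^{-2}.
\]
This function is continuous and equals $1+O(\sqrt x)$ near $0$. Hence $K<\infty$, and~\eqref{eq:relax} gives the claim.
\end{proof}

The last proof is the usual Kesten--Stigum calculation, with small trees attached to the leaves to supply the required boundary field.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $p\in(0,1)$ solve $p/(1-p)=\lambda(1-p)^5$. Since $p/(1-p)^6$ is increasing and $\lambda>\lambda_+$, we have $5p^2>1$.

Consider a rooted tree whose root has $m$ children, each of which has $k$ leaves as its children. By~\eqref{eq:recursion}, the odds that the root is occupied are $\lambda(1+\varepsilon_k)^{-m}$, where $\varepsilon_k=\lambda(1+\lambda)^{-k}$. As $\varepsilon_k\to0$, we can choose $m=m(k)$ so that $(1+\varepsilon_k)^{-m}\to(1-p)^5$. Call the resulting tree $H_k$. The probability that its root is occupied tends to $p$.

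Fix $h\ge1$. Take the complete $5$-ary tree of height $h$ with root $r$, and make each of its leaves the root of a copy of $H_k$. By~\eqref{eq:recursion}, as $k\to\infty$ we have $p_v\to p$ for every vertex $v$ of depth at most $h$.

Let $f$ count the occupied vertices at depth $h$, so that $\sum_v\mu(\Var_v(f))\le5^h/4$. For $v$ at depth $h$, iterating~\eqref{eq:markov} shows that $\E[\sigma_v\mid\sigma_r]$ is an affine function of $\sigma_r$ with slope $\prod_u(-p_u)$. Here $u$ runs over the path from $r$ to $v$, excluding $r$. Therefore
\[
\Var(f)\ge\Var\bigl(\E[f\mid\sigma_r]\bigr)\longrightarrow p(1-p)(5p)^{2h}\qquad\text{as }k\to\infty.
\]
By~\eqref{eq:relax}, the supremum of $\Trelax/n$ over all trees is at least $4p(1-p)(5p^2)^h$. This tends to infinity with $h$.
\end{proof}

\end{document}
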